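# A short proof of the SVDD over-approximation bound for regular compact sets, with application to Lipschitz reachability analysis

Claude

*Autonomous unpublished manuscript*

**Abstract—** Wang, Chen, Jungers and Yu state that an enlarged Support Vector Data Description (SVDD) of a random sample contains the whole sampled set with an explicit probability. They assume that the set is compact, that the feature map is Lipschitz, and that small balls have probability at least proportional to their volume. We give a short, self-contained proof of this theorem with the same radius and confidence. The main simplification is a replacement argument that yields the inclusion–exclusion confidence bound in one paragraph. Their reachability theorem, for Lipschitz systems whose initial set $X_0$ and input set $U$ are regular sublevel sets, follows once a missing volume normalization is restored in two constants. A correction is necessary, since the printed version fails at horizon $T=0$. We recover the printed constants unchanged whenever $X_0\times U^T$ has volume at most one.

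## I. Introduction

A dynamical system can be certified as safe by enclosing all its reachable states in a set that avoids the unsafe region. This paper revisits a guarantee of Wang, Chen, Jungers and Yu [1] for enclosures learned from sampled trajectories. Such enclosures are useful when set propagation [2] is ruled out by the lack of a model.

Some sample-based methods bound the probability of the states that the estimate leaves out [3]. To enclose every state, one usually asks the samples to come close to all points of a net, so that a covering number enters the confidence bound [4], [5]. The method of [1] uses SVDD [6], which computes the smallest ball around the data in a feature space $\mathbb R^p$. Only $p+1$ critical points then have to be approached. The result is a theorem on learning compact sets [1, Theorem 1] and its version for reachable sets [1, Theorem 2].

Neither proof is printed in [1], and we know of no complete published proof. The strategy of sampling near critical points comes from the work of Wang and Jungers [7], [8]. In [7], these points are obtained from Helly's theorem, a theorem on support constraints, and continuity of the optimal value. A union bound then controls the probability of missing one of their neighborhoods. The theorems of [1] claim a sharper inclusion–exclusion bound, for which the difficulty is that the neighborhoods may overlap. That bound is stated in [7, Remark 5], where its proof is omitted as too long. (We have not seen the full text of the journal version [8].)

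We keep the critical-point strategy and shorten its three steps.

- The confidence bound follows by replacing the samples, one at a time, with draws of a single coupon. Overlaps between neighborhoods never have to be examined.
- One inequality for smallest balls, used twice, gives the radius. It takes the place of the uniqueness and reduction statements [1, Lemmas 1 and 2, Proposition 1], and no scenario theory is needed.
- The regularity of sublevel sets follows by completing a square and shrinking a ball. This replaces the two-case volume computation in the appendix of [1].

The first item is our main contribution. It uses Lindeberg's replacement method [9]; other comparison inequalities for coupon collectors can be found in [10], [11]. The geometric ideas are known. Lemma 1 below is the classical optimality argument associated with Jung's theorem [12] and used for core-sets [13]. Center estimates like those in (9) appear in [14, Lemma A.1] and [15]. Interior balls are a standard source of lower bounds on sampling measures, see, e.g., [4].

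We prove [1, Theorem 1] in full. Theorem 2 of [1] is false as printed, because two of its constants lack a normalization. We prove it with the normalization restored, and also with the printed constants when $X_0\times U^T$ has volume at most one. Our counterexample has $T=0$. For $T\ge1$ and larger volumes, we do not decide whether the printed constants are always valid.

Section II fixes the setting. Section III treats compact sets and Section IV treats reachable sets. Section V shows that the confidence bound is attained and gives the counterexample.

**Notation.** Norms are Euclidean, $\mathbb B_n(x,r)$ is the closed ball in $\mathbb R^n$ with center $x$ and radius $r$, and $\mu$ is Lebesgue measure. We write $V_n:=\pi^{n/2}/\Gamma(\frac n2+1)$ for the volume of the unit ball and $[T]:=\{0,\dots,T\}$. A statement holds with probability at least $a$ if it holds on a measurable event of probability at least $a$.

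## II. Preliminaries and problem statement

Fix a horizon $T\ge0$ and consider the system

$$\mathbf x(t+1)=f(\mathbf x(t),\mathbf u(t)),\qquad \mathbf x(0)\in X_0\subset\mathbb R^n,\quad \mathbf u(t)\in U\subset\mathbb R^m. \tag{1}$$

Let $\xi(t;x,\mathbf u)$ be its state at time $t$ for the initial state $x$ and the inputs $\mathbf u=(\mathbf u(0),\dots,\mathbf u(T-1))$. For $t\in[T]$ and $I\subset[T]$, put

$$\mathcal R_t:=\{\xi(t;x,\mathbf u):(x,\mathbf u)\in X_0\times U^T\},\qquad \mathcal R_I:=\bigcup_{t\in I}\mathcal R_t .$$

The task is to enclose $\mathcal R_I$ using $N$ random trajectories.

**Assumption 1.** *The sets $X_0$ and $U$ are nonempty and compact.*

**Assumption 2.** *There are $L_x,L_u>0$ such that $\|f(x',u')-f(x,u)\|\le L_x\|x'-x\|+L_u\|u'-u\|$ on $\mathcal R_{[T]}\times U$.*

The guarantees involve three functions from [1], where $F$ is denoted by $\Phi$:

$$\zeta(\epsilon;n,\delta):=\Big(\frac{\epsilon}{\delta V_n}\Big)^{1/n},\qquad \overline\Psi(\gamma_1,\gamma_2):=\gamma_1+\sqrt{\frac{\gamma_1^2-\gamma_2^2}{2}}, \tag{2}$$

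$$F(q;k,N):=\sum_{i=1}^k(-1)^{i-1}\binom ki(1-iq)^N. \tag{3}$$

We quote only two textbook facts about a nonempty compact set $C\subset\mathbb R^p$ [16, Sections 11 and 17].

- *Separation:* if $0\notin\operatorname{conv}C$, some $w$ satisfies $w^\top y>0$ for all $y\in C$.
- *Carathéodory's theorem:* every point of $\operatorname{conv}C$ is a convex combination of $p+1$ points of $C$, with repetitions allowed.

## III. Learning regular compact sets

Throughout this section, $S\subset\mathbb R^n$ is nonempty and compact, $\mathbb P_S$ is a Borel probability measure on $S$, and $\Phi:S\to\mathbb R^p$ is a feature map.

### A. Support vector data description

For a finite nonempty data set $\omega$, let $\mathbb B_p(c(\omega),\gamma(\omega))$ be a smallest ball containing $\Phi(\omega)$. The estimates of $S$ have the form

$$\mathcal S(c,\gamma):=\{x:\|\Phi(x)-c\|\le\gamma\}. \tag{4}$$

Every nonempty compact $K\subset\mathbb R^p$ has a smallest enclosing ball, because $z\mapsto\max_{y\in K}\|y-z\|$ is continuous and coercive. The following lemma shows, in particular, that this ball is unique.

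**Lemma 1.** *Let $\mathbb B_p(c,\gamma)$ be a smallest ball containing a nonempty compact set $K\subset\mathbb R^p$. There are points $y_1,\dots,y_{p+1}\in K$, not necessarily distinct, such that*

$$\max_i\|y_i-z\|^2\ge\gamma^2+\|z-c\|^2\qquad\forall z\in\mathbb R^p. \tag{5}$$

*Proof:* Translate so that $c=0$, and let $C:=\{y\in K:\|y\|=\gamma\}$. Fix any $w\in\mathbb R^p$. For each $t>0$, minimality gives $y^t\in K$ with $\|y^t-tw\|\ge\gamma\ge\|y^t\|$. Hence $w^\top y^t\le t\|w\|^2/2$ and $\|y^t\|\ge\gamma-t\|w\|$. A limit point as $t\downarrow0$ is a point $y\in C$ with $w^\top y\le0$.

Since $w$ was arbitrary, separation gives $0\in\operatorname{conv}C$. Thus $0$ is a convex combination of some $y_1,\dots,y_{p+1}\in C$. For every $z$, one of these points has $z^\top y_i\le0$, and then $\|y_i-z\|^2\ge\gamma^2+\|z\|^2$. □

### B. Probabilistic set over-approximations

The hypotheses are those of [1]. The second is the standardness condition of set estimation [17].

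**Assumption 3.** *The map $\Phi$ is $L$-Lipschitz on $S$.*

**Assumption 4.** *There are $\bar r,\delta>0$ such that $\mathbb P_S\{\mathbb B_n(x,r)\cap S\}\ge\delta V_nr^n$ for all $x\in S$ and $0\le r\le\bar r$.*

The confidence bound comes from the next lemma.

**Lemma 2.** *Let $k,N\ge1$ and $0\le q\le1/k$. Let $J_1,\dots,J_N$ be independent random subsets of $\{1,\dots,k\}$ with $\mathbb P\{i\in J_j\}\ge q$ for all $i,j$. Then*

$$\mathbb P\big\{J_1\cup\dots\cup J_N=\{1,\dots,k\}\big\}\ge1-F(q;k,N). \tag{6}$$

*Proof:* Take random sets $J_1',\dots,J_N'$, independent of each other and of the $J_j$. Each of them equals $\{i\}$ with probability $q$, for $i=1,\dots,k$, and is empty otherwise. Replace $J_j$ by $J_j'$ for $j=1,\dots,N$ in turn. At step $j$, condition on the other $N-1$ current sets, and let $M$ be the set of indices that they leave uncovered. The union is complete exactly when the $j$th set contains $M$. For a fixed $M$,

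$$\mathbb P\{M\subset J_j\}\ \ge\ \mathbb P\{M\subset J_j'\}=\begin{cases}1,&|M|=0,\\ q,&|M|=1,\\ 0,&|M|\ge2.\end{cases}$$

So no replacement increases the probability of a complete union. After the last replacement, any $i$ prescribed indices are all uncovered with probability $(1-iq)^N$. By inclusion–exclusion, the union is then complete with probability $1-F(q;k,N)$. □

We now combine the two lemmas in feature space. An observation may consist of several points, so that the result also applies to trajectories.

**Proposition 1.** *Let $K\subset\mathbb R^p$ be nonempty and compact, $d\ge0$, $N\ge1$ and $0\le q\le1/(p+1)$. Let $Z_1,\dots,Z_N$ be independent observations, each consisting of a fixed positive number of random points of $K$. Suppose that*

$$\mathbb P\{Z_j\cap\mathbb B_p(y,d)\ne\emptyset\}\ge q\qquad\forall y\in K,\ \forall j. \tag{7}$$

*Let $\mathbb B_p(c,\gamma)$ be the smallest ball containing $Z:=\bigcup_jZ_j$. Then, with probability at least $1-F(q;p+1,N)$,*

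$$K\subset\mathbb B_p\big(c,\overline\Psi(\gamma+d,\gamma)\big). \tag{8}$$

*Proof:* Let $\mathbb B_p(c^*,\gamma^*)$ be the smallest ball containing $K$, and let $y_1,\dots,y_{p+1}$ be the points given by Lemma 1. They do not depend on the data. Apply Lemma 2 to $J_j:=\{i:Z_j\cap\mathbb B_p(y_i,d)\neq\emptyset\}$. With the stated probability, every $y_i$ is within distance $d$ of $Z$, and hence within distance $\gamma+d$ of $c$.

On this event, put $e:=\|c-c^*\|$. Use (5) first for $K$ with $z=c$, and then for $Z\subset\mathbb B_p(c^*,\gamma^*)$ with $z=c^*$:

$$(\gamma^*)^2+e^2\le(\gamma+d)^2,\qquad \gamma^2+e^2\le(\gamma^*)^2. \tag{9}$$

The first inequality gives $\gamma^*\le\gamma+d$. The sum of the two gives $2e^2\le(\gamma+d)^2-\gamma^2$. Since $K\subset\mathbb B_p(c,\gamma^*+e)$, we obtain (8). □

**Theorem 1** ([1, Theorem 1]). *Suppose that Assumptions 3 and 4 hold. Let $\omega_N$ consist of $N\ge1$ independent samples from $\mathbb P_S$, and let $0\le\epsilon\le\min\{1/(p+1),\,\delta V_n\bar r^n\}$. Then, with probability at least $1-F(\epsilon;p+1,N)$,*

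$$S\subset\mathcal S\Big(c(\omega_N),\ \overline\Psi\big(\gamma(\omega_N)+L\zeta(\epsilon;n,\delta),\ \gamma(\omega_N)\big)\Big). \tag{10}$$

*Proof:* The number $\zeta:=\zeta(\epsilon;n,\delta)$ satisfies $\zeta\le\bar r$ and $\delta V_n\zeta^n=\epsilon$. For each $x\in S$, a sample $x_j$ therefore lies within distance $\zeta$ of $x$ with probability at least $\epsilon$. In that case $\|\Phi(x_j)-\Phi(x)\|\le L\zeta$. Apply Proposition 1 with $K=\Phi(S)$, $Z_j=\{\Phi(x_j)\}$, $d=L\zeta$ and $q=\epsilon$. □

Formula (10) is [1, (13)] with a misplaced parenthesis moved so that $\overline\Psi$ receives both arguments. The restriction $N\ge p+1$ of [1] is not needed.

**Remark 1.** The same proof gives a smaller radius. Put $\gamma_1:=\gamma+d$, $A:=(\gamma^*)^2+e^2$ and $B:=(\gamma^*)^2-e^2$. By (9),

$$(\gamma^*+e)^2=A+\sqrt{A^2-B^2}\le\gamma_1^2+\sqrt{\gamma_1^4-\gamma^4}.$$

Thus $\overline\Psi(\gamma_1,\gamma)$ may be replaced by $\sqrt{(\gamma_1^2+\gamma^2)/2}+\sqrt{(\gamma_1^2-\gamma^2)/2}$, which is strictly smaller when $d>0$.

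### C. Sublevel sets with shape conditions

For uniform sampling, Assumption 4 can be checked from a defining function of $S$. The following condition combines Assumptions 5 and 6 of [1] and drops their upper bound on the gradient.

**Assumption 5.** *We have $S=\{x:v(x)\le0\}$, where $v:\mathbb R^n\to\mathbb R$ is differentiable at every point of $S$. There are $L_v,\alpha_v,\beta_v>0$ such that*

$$v(z)\le v(x)+\nabla v(x)^\top(z-x)+\tfrac12L_v\|z-x\|^2\qquad\forall x,z\in S, \tag{11}$$

*and every $x\in S$ satisfies $v(x)\le-\alpha_v$ or $\|\nabla v(x)\|>\beta_v$.*

**Proposition 2.** *Under Assumption 5, $\mu(S)>0$, and the uniform distribution on $S$ satisfies Assumption 4 with*

$$\delta=\frac{2^{-n}}{\mu(S)},\qquad \bar r=r_v:=2\min\Big\{\sqrt{\frac{2\alpha_v}{L_v}},\ \frac{\beta_v}{L_v}\Big\}. \tag{12}$$

The proof is in the Appendix.

## IV. Data-driven reachability analysis

We return to System (1). The next condition is implied by Assumptions 7 and 8 of [1].

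**Assumption 6.** *The sets $X_0$ and $U$ satisfy Assumption 5 with functions $h$ and $g$, respectively.*

Let $r_h$ and $r_g$ be the corresponding radii in (12). Draw $N\ge1$ pairs $(x_j,\mathbf u_j)$ independently and uniformly from $X_0\times U^T$. For a nonempty $I\subset[T]$, the data set is

$$\omega_N(I):=\{\xi(t;x_j,\mathbf u_j):t\in I,\ 1\le j\le N\}.$$

**Theorem 2.** *Suppose that Assumptions 1, 2 and 6 hold, and that $\Phi:\mathbb R^n\to\mathbb R^p$ is $L$-Lipschitz on $\mathcal R_t$ for each $t\in I$. Let $\delta_h,\delta_g>0$ satisfy*

$$\delta_h\,\delta_g^{\,T}\le\frac{2^{-n}}{\mu(X_0)}\Big(\frac{2^{-m}}{\mu(U)}\Big)^T. \tag{13}$$

*For $0\le\epsilon\le\min\{1/(p+1),\ \delta_hV_nr_h^n,\ \delta_gV_mr_g^m\}$, define*

$$\eta(t,\epsilon):=L_x^t\,\zeta(\epsilon;n,\delta_h)+\sum_{\ell=0}^{t-1}L_x^\ell L_u\,\zeta(\epsilon;m,\delta_g),\qquad \eta_I:=\max_{t\in I}\eta(t,\epsilon).$$

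*Write $c:=c(\omega_N(I))$ and $\gamma:=\gamma(\omega_N(I))$. Then, with probability at least $1-F(\epsilon^{T+1};p+1,N)$,*

$$\mathcal R_I\subset\mathcal S\big(c,\ \overline\Psi(\gamma+L\eta_I,\gamma)\big). \tag{14}$$

*Proof:* Put $\zeta_x:=\zeta(\epsilon;n,\delta_h)\le r_h$ and $\zeta_u:=\zeta(\epsilon;m,\delta_g)\le r_g$. Fix $(x,\mathbf u)\in X_0\times U^T$ and an index $j$. Consider the event that $\|x_j-x\|\le\zeta_x$ and $\|\mathbf u_j(t)-\mathbf u(t)\|\le\zeta_u$ for all $t<T$. By independence, Proposition 2 and (13), its probability is at least

$$\frac{2^{-n}\epsilon}{\mu(X_0)\delta_h}\Big(\frac{2^{-m}\epsilon}{\mu(U)\delta_g}\Big)^T\ge\epsilon^{T+1}.$$

We have $\eta(0,\epsilon)=\zeta_x$ and $\eta(t+1,\epsilon)=L_x\eta(t,\epsilon)+L_u\zeta_u$. On this event, Assumption 2 and induction therefore give

$$\|\xi(t;x_j,\mathbf u_j)-\xi(t;x,\mathbf u)\|\le\eta(t,\epsilon)\qquad\forall t\in[T].$$

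Hence (7) holds with

$$K=\Phi(\mathcal R_I),\quad Z_j=\{\Phi(\xi(t;x_j,\mathbf u_j)):t\in I\},\quad d=L\eta_I,\quad q=\epsilon^{T+1}\le\tfrac1{p+1}.$$

The set $K$ is compact, being a finite union of continuous images of $X_0\times U^T$. Proposition 1 gives (14). □

The choice $I=\{T\}$ corresponds to [1, Theorem 2]. The choice $I=[T]$ corresponds to [1, Corollary 1], with the Lipschitz condition on $\Phi$ understood at every time involved. The lower bound on $N$ in [1] is not needed. The next two remarks compare the constants.

**Remark 2 (range of $\epsilon$).** With $D_v$ an upper bound on $\|\nabla v\|$, the radius in [1, (20), (34), (36)] is

$$\min\Big\{\sqrt{\frac{2\alpha_v}{L_v}+\frac{D_v^2}{L_v^2}}-\frac{D_v}{L_v},\ \frac{2\beta_v}{L_v}\Big\}.$$

We read the symbol $L$ printed there as $L_v$, as its derivation from [1, (42)] requires. The first entry is at most $\sqrt{2\alpha_v/L_v}$, so this radius is at most $r_v$. For given $\delta_h$ and $\delta_g$, our range of $\epsilon$ thus contains that of [1].

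**Remark 3 (normalization).** The density constant in [1, (21), (35), (37)] is $\min\{1/\mu(S),\theta_n\}$. Here $\theta_n=\Theta(n)/W_n$, with $\Theta$ defined in [1, (22)] and

$$W_n:=\int_0^{\pi/2}\sin^nt\,dt=\frac{\sqrt\pi\,\Gamma(\frac{n+1}2)}{2\,\Gamma(\frac n2+1)}.$$

Integrating the multiple-angle expansion of $\sin^nt$ gives $\theta_n=2^{-n}$ for odd $n$ and $\theta_n=\frac2\pi2^{-n}$ for even $n$.

The appendix of [1] obtains $\theta_n$ as a bound on a ratio of Lebesgue volumes. To bound a uniform probability, it must be divided by $\mu(S)$. After this division, the constants always satisfy (13).

Without the division, they still satisfy (13) whenever $\mu(X_0)\mu(U)^T\le1$. In that case Theorem 2 gives the statement of [1] with its printed constants. This covers the numerical example of [1] for every $T\ge1$, since there $\mu(X_0)\mu(U)^T=\pi\cdot0.2^T$.

## V. Examples

**Example 1 (the confidence in Theorem 1 is attained).** Let $n=p$, let $\Phi$ be the identity, and fix $0<\epsilon\le1/(p+2)$. Let $S$ consist of the origin and the vertices $y_1,\dots,y_{p+1}$ of a regular simplex inscribed in the unit sphere. Give each vertex mass $\epsilon$ and give the origin the rest. For every $\bar r>0$, Assumption 4 holds with $\delta=\epsilon/(V_n\bar r^n)$, and then $\zeta(\epsilon;n,\delta)=\bar r$.

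Every ball containing $S$ has radius at least $1$, because the average of $\|y_i-z\|^2$ is $1+\|z\|^2$. Suppose that the sample misses $y_i$. Since $y_i^\top y_j=-1/p$ for $j\ne i$, the sample lies in the ball with center $-y_i/(2p)$ and radius $\sqrt{1-3/(4p^2)}<1$. For small enough $\bar r$, the radius in (10) is then below $1$ as well, so (10) fails. Some vertex is missed with probability exactly $F(\epsilon;p+1,N)$.

**Example 2 (the printed constants of [1, Theorem 2] can fail).** Take $T=0$, which [1] allows, together with $n=m=p=1$ and $f(x,u)=x$. Let $h(s)=g(s)=s^2-1$, so that $X_0=U=[-1,1]$. For $v=h,g$, the assumptions of [1] hold with $L_v=D_v=2$, $\alpha_v=1/2$ and $\beta_v=1$.

The printed constants are $\delta_h=\delta_g=1/2$, and they allow every $\epsilon\le\sqrt{3/2}-1\approx0.225$. Choose $\epsilon=0.2$, $N=30$ and the $1$-Lipschitz map $\Phi(x)=\max\{0,x-0.64\}$. Then $\eta(0,\epsilon)=0.2$.

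With probability $0.82^{30}$, all samples are at most $0.64$, so $c=\gamma=0$. The enlarged radius is then $0.2(1+1/\sqrt2)<0.35$. Since $\Phi(1)=0.36$, the state $1\in\mathcal R_0$ is not enclosed. As $1.025^{30}>2$, the failure probability is at least

$$0.82^{30}>2\cdot0.8^{30}>F(0.2;2,30),$$

which contradicts the printed bound.

## VI. Conclusions

Under the Lipschitz and regularity assumptions of [1], the SVDD set over-approximation theorem follows from two uses of one inequality for smallest balls and a one-paragraph replacement argument. The proof keeps the exact confidence bound, which is attained, and slightly improves the radius. Applied to trajectories, it gives the reachability theorem for all constants that satisfy the normalization (13).

## Appendix

### Proof of Proposition 2

Fix $x\in S$, and let $Q(z)$ be the right-hand side of (11), regarded as a function on $\mathbb R^n$. Completing the square shows that $O:=\{z:Q(z)<0\}$ is the open ball with center $x-\nabla v(x)/L_v$ and radius

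$$R=\sqrt{\frac{\|\nabla v(x)\|^2}{L_v^2}-\frac{2v(x)}{L_v}}\ \ge\ \frac{r_v}2 .$$

The inequality follows from $v(x)\le0$ and the last condition in Assumption 5. The closure $\overline O$ contains $x$, because $Q(x)=v(x)\le0$.

We claim that $\overline O\subset S$. This needs an argument, since (11) is assumed only on $S$. The set $O\cap S$ is closed in $O$. It is also open, because at each of its points $v$ is continuous and $v\le Q<0$. Finally, it is nonempty. If $v(x)<0$, it contains $x$. If $v(x)=0$, then $\nabla v(x)\neq0$, and it contains $x-t\nabla v(x)$ for small $t>0$, where both $v$ and $Q$ equal $-t\|\nabla v(x)\|^2+o(t)$. Since $O$ is connected and $S$ is closed, the claim follows.

Now let $0<r\le r_v$, and shrink $\overline O$ towards $x$ by the factor $r/(2R)\le1$. The result is a ball of radius $r/2$ that contains $x$ and lies in $\overline O$. It therefore lies in $\mathbb B_n(x,r)\cap S$, so

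$$\mu(\mathbb B_n(x,r)\cap S)\ge2^{-n}V_nr^n.$$

In particular $\mu(S)>0$, and dividing by $\mu(S)$ completes the proof. □

## References

[1] Z. Wang, B. Chen, R. M. Jungers, and L. Yu. Data-driven reachability analysis of Lipschitz nonlinear systems via support vector data description. In *62nd IEEE Conference on Decision and Control*, 2023.

[2] M. Althoff, G. Frehse, and A. Girard. Set propagation techniques for reachability analysis. *Annual Review of Control, Robotics, and Autonomous Systems*, 4:369–395, 2021.

[3] A. Devonport and M. Arcak. Estimating reachable sets with scenario optimization. In *Learning for Dynamics and Control*, pages 75–84, 2020.

[4] T. Lew, L. Janson, R. Bonalli, and M. Pavone. A simple and efficient sampling-based algorithm for general reachability analysis. arXiv:2112.05745, 2021.

[5] J. Liu, I. Tabbara, H. Sibai, and E. Mallada. Fundamental limits of sampling-based reachability: Geometry and flow distortion. arXiv:2610.40473, 2026.

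[6] D. M. J. Tax and R. P. W. Duin. Support vector data description. *Machine Learning*, 54:45–66, 2004.

[7] Z. Wang and R. M. Jungers. Probabilistic guarantees on the objective value for the scenario approach via sensitivity analysis. In *61st IEEE Conference on Decision and Control*, pages 5668–5673, 2022. arXiv:2204.08733.

[8] Z. Wang and R. M. Jungers. On objective function value performance of the scenario approach under regularity conditions. *IEEE Transactions on Automatic Control*, 2024.

[9] J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15:211–225, 1922.

[10] E. Anceaume, Y. Busnel, E. Schulte-Geers, and B. Sericola. Optimization results for a generalized coupon collector problem. arXiv:1504.03878, 2015.

[11] N. I. Zderzhikov and D. A. Shabanov. Extremal distributions for $(a:b)$-cuts in hypergraphs and the coupon collector's problem with group drawings. arXiv:2611.38970, 2026.

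[12] H. Jung. Ueber die kleinste Kugel, die eine räumliche Figur einschliesst. *Journal für die reine und angewandte Mathematik*, 123:241–257, 1901.

[13] M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In *34th ACM Symposium on Theory of Computing*, pages 250–257, 2002.

[14] S. Har-Peled and N. Kumar. Approximating minimization diagrams and generalized proximity search. arXiv:1304.0393, 2013.

[15] H. Ding. Minimum enclosing ball revisited: Stability and sub-linear time algorithms. arXiv:1904.03796, 2019.

[16] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[17] A. Cuevas and A. Rodríguez-Casal. On boundary estimation. *Advances in Applied Probability*, 36(2):340–354, 2004.
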